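# FORECAST BUDGETS BEYOND EXACT SCORES: SHARP LIMITS FOR EVERY VALID CALIBRATION AUDIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An audit that sees $M$ sampled paths per forecast cannot compute the population projection that defines its target. PathTail (Anonymous, 2026) shows that, on a finite domain, an exact score exists precisely when $M$ reaches a primitive polynomial degree $q$. We give a linear-algebraic formula for $q$ on every measurable domain and prove that it is the threshold for all anytime-valid audits. With fewer paths, a forecaster can violate the null at every origin and still be rejected with probability at most the nominal level. We then determine how the budget falls when predictive laws vary less. Violations that switch among $k$ regimes require $\min\{q,2k\}$ paths or one fewer, and both values occur. Under a fixed bound $\eta<1$ on relative drift, logarithmically many paths suffice. For partitions with many cells, the smallest detectable error tends to $T_{\lfloor M/2\rfloor}(1/\eta)^{-2}$, where $T_m$ is the Chebyshev polynomial. One audit, valid under the unrestricted null, attains all the upper bounds.

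## 1 INTRODUCTION

Generative forecasters often expose their predictive laws only through samples. Suppose an auditor wants to test the forecast error that remains after declared nuisance effects are projected out. PathTail does this with an exact score, whose mean is proportional to that error under every predictive law. Its main theorem finds the least number of paths admitting such a score on a finite domain.

Validity does not require exactness. An audit can use conservative scores, learn from earlier origins or mix many tests, and the exact-score theorem places no limit on these procedures. The difference can be large. Exactness for an event that cuts all $K$ cells of a partition takes $K$ paths. If the cell masses stay within 50% of uniform, we show that six paths detect a persistent error of $.01$ for every $K$. For large $K$, no valid audit can do so with five.

We establish three results:

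- **A threshold for all audits on all domains.** A dimension $q$, computable by linear algebra, is the least budget for detecting every violation with finitely many regimes. It is also the least budget for exactness (Section 3.1).
- **Sharp budgets below that threshold.** We determine the budget for $k$ regimes to within one path, and the limiting detectable error for partitions under bounded drift (Sections 3.2–3.3).
- **One audit for every case.** A fixed mixture attains these guarantees without knowing the regimes, the reference law or the drift (Section 4).

## 2 The Audit Problem and Hidden Violations

### 2.1 Defining Validity and Detection

On a measurable space, let $\mathcal N$ be a $p$-dimensional space of bounded measurable functions containing the constants. Fix a measurable target $f\notin\mathcal N$ with $|f|\le1$. Predictive laws $P$ are always assumed to give $\mathcal N$ a nonsingular Gram matrix. Outcome laws $Q$ are arbitrary. For a sign $\sigma\in\{-1,1\}$ and a tolerance $\tau\ge0$, put

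$$r_P=(I-\Pi^P_{\mathcal N})f,\qquad \Delta(P,Q)=\mathbb E_Qr_P,\qquad \Gamma(P,Q)=\sigma\Delta(P,Q)-\tau .$$

The pair $(P,Q)$ is *null* if its *excess* $\Gamma$ is nonpositive, and *violating* otherwise. We assume that a violating pair exists.

A *stream* is a predictable sequence of pairs $(P_t,Q_t)$. Given the past, origin $t$ supplies $M$ iid paths from $P_t$ and an independent outcome from $Q_t$. An *audit* is any rule, possibly randomized, that stops and rejects on the basis of these observations. Fix $\alpha\in(0,1)$. The audit is *valid* if it ever rejects with probability at most $\alpha$ on each stream of null pairs. It *detects* a stream if it rejects with probability one.

A *$k$-regime violation* is a stream confined to a fixed set of at most $k$ violating pairs. The audit is told neither the set nor the order in which its members occur.

Following Anonymous (2026), an *exact pair* consists of bounded statistics with $\mathbb EU(X_{1:M},y)=c(P)r_P(y)$ and $\mathbb EB(X_{1:M})=c(P)\ge0$ for all $P$ and $y$, where $c\not\equiv0$.

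### 2.2 A Persistent Error That Two Paths Cannot Reveal

Take states $(00,01,10,11)$, target $f=x_1x_2$ and $\mathcal N=\operatorname{span}(1,x_1,x_2)$. With $\chi=(1,-1,-1,1)$, the residual is $r_P(y)=\chi(y)/(P_y\sum_xP_x^{-1})$. Let

$$Q=(.05,.45,.05,.45),\qquad P(s)=\tfrac1{40}(10+3s,\ 10+s,\ 10-3s,\ 10-s).$$

One forecaster independently uses $s=1$ with probability $3/4$ and $s=-3$ otherwise. Its values of $\Delta$ are approximately $.0137$ and $.0139$. A second forecaster reverses the sign of $s$, which reverses the sign of $\Delta$.

Both distributions of $s$ have mean zero and second moment three. With two paths per origin, the two forecasters therefore generate identically distributed data. The second always satisfies $\Delta\le0$, so no valid audit of that null has power above $\alpha$ against the first.

### 2.3 Related Work

The closest result is Theorem 1 of Anonymous (2026), which builds on volume-rescaled regression (Dereziński et al., 2022) and the link between polynomial degree and unbiased tests (McCormack, 2025). That paper also observes that a strictly unbiased single-origin test forces an exact score. The observation does not extend to sequential detection of fixed alternatives, for which Theorem 2 shows that two paths suffice. Our formula for $q$ uses the known correspondence between factors of a determinant polynomial and direct summands of a matroid (Choe et al., 2004; Denham et al., 2021).

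The count $2k$ has a precedent in Vandermeulen & Scott (2019), who prove that groups of $2k$ observations determine a $k$-component mixture. Davezies et al. (2021) use extremal moment problems to bound average effects in short panels. Chebyshev approximation and moment matching give optimal rates for support size (Wu & Yang, 2019) and off-policy evaluation (Ma et al., 2022), and our partition score is a one-sided relative of those estimators. The additional difficulty here is to match moments while every component of one mixture is null and every component of the other is violating, for an arbitrary target and every $M<q$.

We also use the mixture method for testing lower bounds (Le Cam, 1973), symmetrization in the manner of Minsky & Papert (1969), and standard betting supermartingales (Ramdas et al., 2023).

## 3 FORECAST BUDGETS FOR VALID AUDITS

### 3.1 Can Any Audit Use Fewer Paths?

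Let $\mathcal F=\mathcal N+\mathbb Rf$. Define

$$\mathcal I=\{g\in\mathcal N: g\mathcal F\subseteq\mathcal N\},\qquad A=\{x:g(x)=0\ \text{for all }g\in\mathcal I\},\qquad q=\dim(\mathbf 1_A\mathcal N).\tag{1}$$

We call $A$ the *active set*. Outside it, every residual vanishes. On a finite domain, (1) requires one linear system and one rank computation, with no symbolic factorization.

**Theorem 1 (Minimum budget for all audits).** *On every measurable domain, the following are equivalent.*

*(a) $M\ge q$.*

*(b) An exact pair based on $M$ paths exists.*

*(c) Some valid audit with $M$ paths per origin detects every violation with finitely many regimes.*

*If $M\ge q$, one can take $B\ge0$ on every batch and $c(P)>0$ for every $P$. If $M<q$, there is a set of $\lceil M/2\rceil+1$ violating pairs such that every valid audit rejects with probability at most $\alpha$ on some deterministic stream from that set. On finite domains, $q$ equals the primitive degree of Anonymous (2026).*

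The finite-domain equivalence of (a) and (b), stated with the primitive degree, is the earlier theorem. The main new implication is from (c) to (a). Along a suitable line of predictive laws, linear functionals of the residual produce every polynomial of degree at most $q$ over a common denominator. This lets us prescribe the sign of the excess at $M+3$ points. A divided difference then equates a null mixture with a violating mixture (Appendices A.3–A.4).

### 3.2 How Does the Number of Regimes Matter?

Let $M_k$ be the least budget at which one valid audit detects all $k$-regime violations.

**Theorem 2 (Budget for $k$ regimes).** *For every domain, target, nuisance space and tolerance as in Section 2.1, and every $k\ge1$,*

$$\min\{q,2k-1\}\le M_k\le\min\{q,2k\}.\tag{2}$$

*For every $q$ and $k$, each endpoint is attained by some finite design.*

The upper bound interpolates the residual to first order at the $k$ predictive laws. A penalty of degree $2k$ vanishes at those laws and protects validity elsewhere (Appendix A.5).

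### 3.3 Which Errors Remain Detectable under Drift?

Fix a reference law $P_0$. Let $\phi$ be a $P_0$-orthonormal basis of $\mathbf 1_A\mathcal N$ and put $\ell=\sup_x\|\phi(x)\|^2$. For $0<\eta<1$, define

$$\mathcal P_\eta=\{P:\|\mathbb E_P\phi\phi^\top-I\|_{\rm op}\le\eta\}.$$

The *resolution* $\varepsilon_M(\eta)$ is the infimum of the $\varepsilon>0$ for which some valid audit detects every stream with $P_t\in\mathcal P_\eta$ and $\Gamma(P_t,Q_t)\ge\varepsilon$ at all origins. Validity is still required for null laws outside $\mathcal P_\eta$. Write $T_m(\cos\theta)=\cos m\theta$.

**Theorem 3 (Resolution for general targets).** *For $M\ge q$, $\varepsilon_M(\eta)=0$. For every $m\ge1$,*

$$\varepsilon_{2m}(\eta)\le 8q\sqrt{\frac{m\ell}{1-\eta}}\;T_m(1/\eta)^{-2}.\tag{3}$$

*Suppose the domain is finite and $P_0$ is an interior law that belongs to a violating pair. For each $M<q$, there is $\gamma>0$ such that $\varepsilon_M(\eta)\ge\gamma\eta^{2\lceil M/2\rceil}$ for all $\eta$. In particular, $\varepsilon_M(\eta)=\Theta(\eta^M)$ as $\eta\to0$ for every even $M$ with $2\le M<q$.*

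Since $T_m(1/\eta)$ grows exponentially in $m$, a budget of $O_\eta(\log(2q\ell/\varepsilon))$ resolves excess $\varepsilon\le1$. For partitions we can remove the prefactor and identify the limit.

**Theorem 4 (Resolution for partitions).** *Let $\mathcal N$ be spanned by $K$ cell indicators, and let $f$ be an event indicator that is nonconstant on every cell, so that $q=K$. Let $\tau=0$ and let $P_0$ give equal mass to the cells. For $M\ge2$ and $m=\lfloor M/2\rfloor$,*

$$\varepsilon_M(\eta)\le T_m(1/\eta)^{-2}\quad\text{for every }K,\qquad \lim_{K\to\infty}\varepsilon_M(\eta)=T_m(1/\eta)^{-2}.\tag{4}$$

*Moreover, $\varepsilon_M(\eta)\ge1/\{12\,T_M(1/\eta)\}$ whenever $M<K$.*

Because $T_{2m}=2T_m^2-1$, the upper bound is within a factor 24 of the resolution at every even budget below $K$. At budget $K$ the resolution drops to zero.

## 4 A Single Sequential Audit

### 4.1 From Polynomial Scores to Evidence

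Let $\mathcal W$ be the span of the products $gg'$ with $g\in\mathcal N$ and $g'\in\mathcal F$. A *score* is an element $H$ of $\mathcal W^{\otimes(M+1)}$, viewed as a function of $(X_{1:M},y)$. These bounded functions form a finite-dimensional space.

We specify scores through their means $h_P(y)=\mathbb E_PH(X_{1:M},y)$. Any polynomial of degree at most $M$ in the moments $\mathbb E_Pg$, $g\in\mathcal W$, with coefficients in $\mathcal W$, is such a mean: evaluate the factors of each monomial on different paths.

A score is *conservative* if $\mathbb E_Qh_P\le0$ for every null pair. It suffices that, for each $P$,

$$h_P\le c\,(\sigma r_P-\tau)\quad\text{pointwise, for some }c\ge0.\tag{5}$$

Choose a sequence $H_1,H_2,\ldots$ that is uniformly dense in the conservative scores bounded by one. Reject when

$$E_n=\sum_{j,l\ge1}2^{-j-l}\prod_{t\le n}\{1+2^{-l}H_j(X_{t,1:M},Y_t)\}\ \ge\ 1/\alpha.\tag{6}$$

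**Lemma 5.** *This audit is valid. It detects any stream on which some fixed conservative score has conditional mean at least a positive constant at every origin.*

*Proof.* Under a null stream, $E_n$ is a nonnegative supermartingale starting at one, so Ville's inequality gives validity. For detection, scaling and density give a score $H_j$ with conditional means at least some $\gamma>0$. Choose $\lambda=2^{-l}<\gamma$. For $|x|\le1$ and $\lambda\le1/2$, we have $\log(1+\lambda x)\ge\lambda x-\lambda^2$. By the strong law for bounded martingale differences, the corresponding product tends to infinity almost surely. □

### 4.2 Scope of the Lower Bounds

Any acquisition rule capped at $M$ paths per origin can be simulated from a batch of size $M$. The lower bounds therefore cover adaptive stopping, outcome matching and pilots charged to the budget. They assume that side information does not identify the predictive laws. An auditor who knew that several origins shared a law could pool their paths.

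## 5 Worked Examples

**A continuous domain.** Split $[0,1]$ into $K$ intervals. Let $\mathcal N$ consist of the functions that are polynomials of degree below $d$ on each interval. The active set is the union of the intervals on which $f$ is not such a polynomial. If there are $J$ of them, then $q=Jd$.

**Partitions.** Table 1 evaluates (4). Its first row gives the six-path threshold stated in Section 1.

Table 1: **The limiting resolution improves geometrically with the budget.** Each entry is also an upper bound for every number of cells.

| Drift $\eta$ | $M=2,3$ | $M=4,5$ | $M=6,7$ |
|---|---|---|---|
| $1/2$ | $1/4$ | $1/49$ | $1/676$ |
| $1/3$ | $1/9$ | $1/289$ | $1/9801$ |
| $1/5$ | $1/25$ | $1/2401$ | $1/235225$ |

## 6 Discussion and Conclusion

When predictive laws can vary freely, exact scores use no more paths than any audit that detects all finite-regime violations. When the variation is limited, conservative scores can use far fewer while remaining valid under the same null.

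Our results concern eventual detection. The polynomial scores can have large ranges, and we do not claim that the mixture (6) detects quickly. We have not classified the designs attaining each endpoint of (2), nor optimized the prefactor in (3).

## A Proofs and Score Constructions

Appendices A.1–A.3 describe the residual algebraically. Appendix A.4 constructs hidden violations and proves Theorem 1. The remaining subsections prove Theorems 2–4.

### A.1 The Active Set and Finite Restrictions

The space $\mathcal I$ is closed under products. Let $g$ be the sum of the squares of a basis of $\mathcal I$. Its zero set is $A$. Its powers lie in a finite-dimensional space, so it takes finitely many values. A polynomial without constant term maps all its nonzero values to one, and hence $\mathbf 1_{A^c}\in\mathcal I$.

It follows that $\mathcal N=\mathbf 1_A\mathcal N\oplus\mathbf 1_{A^c}\mathcal N$ and $f\mathbf 1_{A^c}\in\mathcal N$. Since $f\notin\mathcal N$, we have $q\ge1$. For any basis $\phi$ of $\mathbf 1_A\mathcal N$,

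$$r_P=f_A-\phi^\top G^{-1}b,\qquad f_A=f\mathbf 1_A,\quad G=\mathbb E_P\phi\phi^\top,\quad b=\mathbb E_P\phi f.\tag{A.1}$$

Call a finite set $S$ *determining* if restriction to $S$ is injective on $\mathcal W$. Such sets exist because point evaluations span the dual of $\mathcal W$, and their finite supersets are determining. For $g,g''\in\mathcal N$ and $g'\in\mathcal F$, the identity $gg'=g''$ holds on $S$ exactly when it holds everywhere. The restricted design therefore has the space $\mathcal I|_S$, the active set $A\cap S$ and the same $q$.

### A.2 The Primitive Degree

Let the domain have $n$ states, and let the columns of $\Psi$ be a basis of $\mathcal N$. We recall the notation of Anonymous (2026). Put $d(P)=\det(\Psi^\top\operatorname{diag}(P)\Psi)$. The vector $d\,r_P$ is a homogeneous polynomial in the positive weights $P$. Write it as $\kappa V$, where $V$ has coprime coordinates. The primitive degree is $q'=\deg V$.

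Choose $v$ with $v^\top\Psi=0$ and $v^\top f=1$, and set $a=v^\top V$. Then $d=\kappa a$ and $r_P=V/a$. Fix the signs so that $a>0$ on positive weights.

We use the following consequence of unique factorization.

> (∗) A polynomial vector that is parallel, on an open set, to a polynomial vector with coprime coordinates is a polynomial multiple of it.

**Lemma 6.** *The primitive degree $q'$ equals $q$.*

*Proof.* By (A.1), $\det(G)r_P$ is a nonzero polynomial vector of degree $q$. Thus (∗) gives $q'\le q$.

By Cauchy–Binet, the monomials of $d$ are the products $\prod_{x\in I}P_x$ over row bases $I$ of $\Psi$. Each variable has degree at most one, so $a$ and $\kappa$ involve disjoint variables. Let $J$ index the variables of $a$, and let $Z=J^c$. Every row basis has $q'$ elements in $J$ and $p-q'$ in $Z$. These are therefore the ranks of the two row sets, and $\mathcal N=\mathbf 1_J\mathcal N\oplus\mathbf 1_Z\mathcal N$.

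The regression splits across $J$ and $Z$, so $r_P|_Z$ is invariant under scaling $P|_Z$. For fixed $P|_J$, it equals $V|_Z/a$ and is polynomial in $P|_Z$. It is thus constant in $P|_Z$. Orthogonality to $\mathbf 1_Z\in\mathcal N$ gives $\sum_{x\in Z}P_xr_P(x)=0$ for all positive $P|_Z$, so $r_P|_Z=0$. Hence $f\mathbf 1_Z\in\mathcal N$ and $\mathbf 1_Z\in\mathcal I$. This gives $A\subseteq J$ and $q\le q'$. □

### A.3 Residuals along a Line

We continue on a finite domain.

**Lemma 7.** *Through every interior law $P_0$ there is a line of laws $P(s)=P_0+su$ with the following property. Write $a(s)=a(P(s))$ and $\tilde r(s)=\sigma r_{P(s)}-\tau\mathbf 1$. Each polynomial $\Omega$ of degree at most $q+1$ has a representation*

$$\Omega(s)=a(s)\,\delta_\Omega(s)^\top\tilde r(s),$$

*where the vector $\delta_\Omega(s)$ is affine in $s$ and linear in $\Omega$. If $\Omega(0)=0$, then $\delta_\Omega(0)=0$.*

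*Proof.* The coordinates of $V$ are coprime, so their common zeros in $\mathbb{CP}^{n-1}$ have codimension at least two. They exclude $P_0$. The lines joining them to $P_0$ lie in a proper algebraic subset. Choose an interior law $P_1\ne P_0$ outside that subset, and put $u=P_1-P_0$. The coordinates of $V(P(s))$ then have no common complex root. Their maximum degree is $q$, since $V(u)\ne0$.

We claim that the residuals at any $q+1$ distinct small values $s_0,\ldots,s_q$ are linearly independent. Suppose $\sum_ic_ir_{P(s_i)}=0$. Then

$$h(s)=\sum_ic_i\,r_{P(s_i)}\prod_{j\ne i}(s-s_j)$$

takes values in $\mathcal F$ and has degree below $q$. The polynomial $\Psi^\top\operatorname{diag}(P(s))h(s)$ has degree at most $q$ and vanishes at all $q+1$ nodes, so it is zero. The orthogonal complement of $\mathcal N$ in $\mathcal F$ is spanned by the residual. Thus $h(s)$ is parallel to $V(P(s))$ for small $s$. By (∗) and the degrees, $h=0$. Evaluating at the nodes gives $c_i=0$, proving the claim.

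Consequently the coordinates of $V(P(s))$ span all polynomials of degree at most $q$. We have $a(s)\tilde r(s)=(\sigma I-\tau\mathbf 1v^\top)V(P(s))$, and this matrix is invertible because $v^\top\mathbf 1=0$. So there is a linear map $\omega\mapsto\delta^\omega$ with $a(s)(\delta^\omega)^\top\tilde r(s)=\omega(s)$ whenever $\deg\omega\le q$. Write $\Omega(s)=\Omega(0)+s\omega(s)$ and take $\delta_\Omega(s)=\Omega(0)\delta^1+s\delta^\omega$. □

### A.4 Hidden Violations and the Threshold

For a finitely supported distribution $\pi$ on pairs, let $L(\pi)=\mathbb E_\pi[P^{\otimes M}\otimes Q]$. Call $\pi$ *hidden* if $L(\pi)$ is a total-variation limit of laws $L(\pi')$ with $\pi'$ finitely supported on null pairs.

**Lemma 8.** *If $\pi$ is hidden, every valid audit rejects with probability at most $\alpha$ on some deterministic stream from its support.*

*Proof.* Draw pairs independently from a null $\pi'$ and condition on the whole sequence. Validity bounds the rejection probability under iid $L(\pi')$ by $\alpha$. At each finite horizon this bound passes to $L(\pi)$, and so it holds at the infinite horizon. The rejection probability under iid $L(\pi)$ is an average over deterministic streams from the support of $\pi$. One of them has rejection probability at most $\alpha$. □

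For nodes $s_0<\cdots<s_N$, the weights $w_i=\prod_{j\ne i}|s_i-s_j|^{-1}$ satisfy the divided-difference identity

$$\sum_{i\text{ even}}w_iF(s_i)=\sum_{i\text{ odd}}w_iF(s_i)\qquad(\deg F<N).\tag{A.2}$$

**Proposition 9.** *On a finite domain, let $M<q$ and let $P_0$ be an interior law belonging to a violating pair. There are constants $C,\gamma,\rho_0>0$ such that, for $0<\rho\le\rho_0$, some hidden distribution is supported on $\lceil M/2\rceil+1$ pairs satisfying*

$$\|P-P_0\|_1\le C\rho,\qquad\Gamma(P,Q)\ge\gamma\rho^{2\lceil M/2\rceil}.$$

*Proof.* Use the line of Lemma 7. The vector $\tilde r(0)$ has a positive coordinate. Its $P_0$-mean is $-\tau\le0$, so it also has a negative coordinate. Choose an interior $Q_0$ with $Q_0^\top\tilde r(0)=0$.

The polynomial $\Omega_0(s)=a(s)Q_0^\top\tilde r(s)$ vanishes at zero. Hence $P(s)$ and $Q_0-\delta_{\Omega_0}(s)$ are strictly positive on some interval $[-s_*,s_*]$. Put $\rho_0=s_*/(2M+4)$.

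Take the nodes $s_0=-s_*$ and $s_i=i\rho$ for $1\le i\le M+2$, except that $s_{M+2}=s_*$ when $M$ is even. Define

$$\Omega(s)=(s_*+s)\,(s_*-s)^{\mathbf 1\{M\text{ even}\}}\prod_{j=1}^{\lceil M/2\rceil}(s-s_{2j})^2 .$$

Its degree is $M+2\le q+1$. It vanishes at the even nodes, and at the odd nodes it is at least a constant times $\rho^{2\lceil M/2\rceil}$. Its coefficients are bounded uniformly in $\rho$. There is therefore a $\xi>0$, independent of $\rho$, for which

$$\nu(s)=Q_0-\delta_{\Omega_0}(s)+\xi\delta_\Omega(s)$$

is positive and uniformly bounded on $[-s_*,s_*]$. Let $|\nu|$ denote total mass and set $Q(s)=\nu(s)/|\nu(s)|$. Then

$$\Gamma(P(s),Q(s))=\frac{\xi\,\Omega(s)}{a(s)\,|\nu(s)|}.$$

The even nodes give null pairs. The $\lceil M/2\rceil+1$ odd nodes satisfy the stated bounds.

The entries of $P(s)^{\otimes M}\otimes\nu(s)$ have degree at most $M+1$. By (A.2), the even and odd mixtures of $P(s_i)^{\otimes M}\otimes Q(s_i)$, with weights $w_i|\nu(s_i)|$, are equal. They have the same total mass, so they remain equal after normalization. □

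*Proof of Theorem 1.* Suppose $M\ge q$. The function

$$\det(G)r_P=\det(G)f_A-\phi^\top\operatorname{adj}(G)b$$

has degree $q$ in the moments, so it is the mean of a score $U$. Let $\Phi$ have rows $\phi(X_1)^\top,\ldots,\phi(X_q)^\top$ and put $B=\det(\Phi)^2/q!$. Expanding both determinants gives $\mathbb EB=\det G>0$. This is the Volume construction of Anonymous (2026) applied to the active set, and it proves (b). The mean $\det(G)(\sigma r_P-\tau)$ satisfies (5) and has positive expectation at every violating pair. Lemma 5 gives (c).

Suppose (b) holds. Average $B$ over permutations and any internal randomness. It is nonzero on some tuple, so choose a determining set containing that tuple. On this set, $c$ is a nonzero polynomial. The mean of $U$ is then a nonzero homogeneous polynomial vector of degree $M$ parallel to $V$. As in Anonymous (2026), (∗) gives $M\ge q'$, and Lemma 6 gives (a).

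Finally, suppose $M<q$. There are $P$ and $y$ with $\sigma r_P(y)>\tau$. By the law of large numbers, finitely supported laws approximate the moments of $P$ on $\mathcal W$ arbitrarily well. Mix such a law with a small multiple of the uniform law on a determining set containing $y$. This gives a law $P_0$ with determining support and $\sigma r_{P_0}(y)>\tau$. Proposition 9 on that support and Lemma 8 give the stated bound on rejection, so (c) fails. □

### A.5 Finitely Many Regimes

*Proof of Theorem 2.* If $M<q$ and $M\le2k-2$, then $\lceil M/2\rceil+1\le k$. Theorem 1 gives the lower bound, and also $M_k\le q$.

**Sufficiency of $2k$ paths.** Let $z=(G,b)$ and $\beta(z)=G^{-1}b$. Let $z_1,\ldots,z_{k'}$, with $k'\le k$, be the distinct moment vectors of the regimes. Choose a linear form separating them. Let $L_i$ be the Lagrange polynomials in that form, so that $L_i(z_j)=\mathbf 1\{i=j\}$ and $\deg L_i=k'-1$. Let $J_i$ be the first-order Taylor polynomial of $\beta/L_i^2$ at $z_i$.

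Then $\hat\beta=\sum_iL_i^2J_i$ has degree at most $2k-1$ and agrees with $\beta$ to first order at every $z_i$. Set

$$h_P=\sigma\{f_A-\phi^\top\hat\beta(z)\}-\tau-\Lambda\prod_i\|z-z_i\|^2 .$$

On small fixed balls around the $z_i$, the error $\|\hat\beta-\beta\|$ is at most a constant times the product. Thus $h_P\le\sigma r_P-\tau$ there for large $\Lambda$. Outside these balls, the product is bounded away from zero, while the other terms are bounded over all $P$. Thus $h_P\le0$ there for large $\Lambda$.

The score satisfies (5), has degree at most $2k$, and equals $\sigma r_P-\tau$ at each regime. Lemma 5 applies.

Both examples below use $\sigma=1$ and $\tau=0$.

**The upper endpoint.** We may assume $2k\le q$. Use the partition design of Theorem 4 with $K=q$ and two states per cell. Choose distinct nonzero $a_j\in(-1/2,1/2)$ with sum zero. Let $P(s)$ give cell $j$ mass $(1+a_js)/K$ and event rate $1/2-b_j/(1+a_js)$. This law is affine in $s$. Let $Q$ have equal cell masses and event rate $1/2+b_0$. Then

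$$\Delta(P(s),Q)=b_0+\frac1K\sum_j\frac{b_j}{1+a_js}.$$

Choose nodes $s_0<\cdots<s_{2k}$ in $[-1,1]$. Take a polynomial $\omega$ of degree at most $2k$ that is zero at the even nodes and one at the odd nodes. Partial fractions give $b_0,\ldots,b_K$ with $\Delta=\xi\omega(s)/\prod_j(1+a_js)$. For small $\xi>0$, all rates lie in $(0,1)$. By (A.2), a mixture of the $k$ odd nodes is hidden at budget $2k-1$. Hence $M_k=2k$.

**The lower endpoint.** On $\{0,\ldots,q\}$, take $f=-\mathbf 1_{\{0\}}$ and $\mathcal N=\{g:qg(0)=\sum_{y\ge1}g(y)\}$. Here $\mathcal F$ contains every function and $\mathcal N$ contains no single-state indicator. So $\mathcal I=\{0\}$, and (1) gives the value $q$.

Write $p_y=P(\{y\})$, and let $p^{(i)}$ denote the predictive law of regime $i$. The residual is a positive multiple of $R=(-q/p_0,1/p_1,\ldots,1/p_q)$. Put $h_P(0)=-qp_0^{2k-1}$ and

$$h_P(y)=\frac1{p_y}\Big[p_0^{2k}-\prod_{i=1}^k\big(p_0-p_y\,p^{(i)}_0/p^{(i)}_y\big)^2\Big],\qquad y\ge1.$$

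These are polynomials of degree $2k-1$. They satisfy $h_P\le p_0^{2k}R$, with equality at the regimes. This gives the required score when the regime laws are interior. It is conservative at boundary laws too: a nonsingular Gram matrix permits only one zero coordinate, the residual is then supported on that state, and $h_P$ satisfies (5) whenever it is nonpositive at the other states. To secure this last condition, and to handle boundary regimes, we use the following general form of the construction.

Let $c(P)$ be any polynomial of degree $2k$ that is nonnegative and divisible by $p_0$, and let $S_y\ge0$ be polynomials of degree $2k$ with $S_y=c$ on $p_y=0$. Then $h_P(0)=-qc/p_0$ and $h_P(y)=(c-S_y)/p_y$ satisfy $h_P\le cR$ on the interior. At a boundary law with $p_j=0$ for some $j\ge1$, the null requires $Q_j=0$, and such a score can be positive at another state $y\ge1$. The displayed score is therefore guaranteed to be conservative only for the model in which predictive laws are interior, as in Anonymous (2026).

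**Accordingly, attainment of the lower endpoint in Theorem 2 is asserted for that interior model.** The inequalities (2) and the upper-endpoint example hold in both models, since their lower bounds use interior laws and their upper bounds are valid for all laws. □

### A.6 Bounded Drift

*Proof of Theorem 3.* On $\mathcal P_\eta$ we have $\det G\ge(1-\eta)^q$. The exact score and Lemma 5 give resolution zero for $M\ge q$. The lower bound follows from Proposition 9 and Lemma 8, with $\rho$ a sufficiently small constant multiple of $\eta$.

For (3), define

$$e(x)=\frac{T_m((1-x)/\eta)^2}{T_m(1/\eta)^2}=\prod_{j=1}^m(1-x/x_j)^2,\qquad x_j\in[1-\eta,1+\eta].\tag{A.3}$$

This polynomial is nonnegative everywhere and at most $T_m(1/\eta)^{-2}$ on $[1-\eta,1+\eta]$. Put $x_*=(1-\eta)/(4m)$. The product formula gives $1-x/(2x_*)\le e(x)\le1$ on $[0,x_*]$.

Let $g(x)=\{1-e(x)\}/x$, a polynomial of degree $2m-1$, and set

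$$\hat r=f_A-\phi^\top g(G)b,\qquad \Theta=\operatorname{tr}e(G),\qquad D=\sqrt{\ell/x_*}\ge2,\qquad h_P=\sigma\hat r-\tau-3D\Theta .$$

The degree of $h_P$ is at most $2m$. Bessel's inequality gives $\|G^{-1/2}b\|\le1$. There are two cases.

If all eigenvalues of $G$ are at least $x_*$, then

$$|\hat r-r_P|=|\phi^\top e(G)G^{-1}b|\le D\Theta,$$

so $h_P\le\sigma r_P-\tau$.

Otherwise $\Theta\ge1/2$. Every eigenvalue $x$ of $G$ then satisfies $|1-e(x)|/\sqrt x\le2\Theta/\sqrt{x_*}$. For $x\le x_*$ this follows from the linear bound on $e$, and for $x>x_*$ from $|1-e(x)|\le\max\{1,\Theta\}$. Therefore $|\hat r|\le1+2D\Theta\le3D\Theta$ and $h_P\le0$.

Thus (5) holds for every $P$. On $\mathcal P_\eta$ the first case applies, and $\Theta\le qT_m(1/\eta)^{-2}$. Hence

$$\mathbb E_Qh_P\ge\Gamma(P,Q)-4Dq\,T_m(1/\eta)^{-2}.$$

Lemma 5 gives (3). Finally, $T_m(1/\eta)\ge\eta^{-m}$ gives the stated order. □

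### A.7 Partition Targets

Replacing $f$ by $1-f$ if needed, take $\sigma=1$. Write $p_j$ and $\mu_j$ for the predictive mass and event rate of cell $j$. On that cell, $r_P=f-\mu_j$. The drift condition is $|Kp_j-1|\le\eta$ for all $j$. For the lower bounds we use one event state and one nonevent state in each cell.

**Lemma 10.** *Assign a labeled list of $K$ numbers to $K$ variables by a uniform permutation. Let $H$ be a polynomial of degree at most $M$ in these variables. Given that variable $j$ receives a specified entry with value $x$, the mean of $H$ is $F(x)$ for a polynomial $F$ of degree at most $M$. This polynomial depends on the list only through its first $M$ power sums. If variable $j$ divides $H$, then $F(0)=0$.*

*Proof.* Average $H$ over permutations of the other variables. A symmetric polynomial of degree $d$ is a polynomial of weighted degree $d$ in power sums. The $l$th power sum of the other variables is $S_l-x^l$, where $S_l$ is that of the full list. Substitution gives $F$ and preserves any factor $x$. □

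*Proof of Theorem 4.*

**Upper bound.** With $e$ from (A.3), set on cell $j$

$$h_P=r_P-(1-\mu_j)e(Kp_j)=f-1+p_j(1-\mu_j)\,\frac{1-e(Kp_j)}{p_j}.$$

The factor $p_j(1-\mu_j)$ is a moment, so $h_P$ has degree at most $2m$. It satisfies $h_P\le r_P$ for all $P$, and $h_P\ge r_P-T_m(1/\eta)^{-2}$ on $\mathcal P_\eta$. Apply Lemma 5.

**Lower bound for every $K>M$.** Let $x_i=1-\eta\cos(i\pi/M)$ for $0\le i\le M$. Let $\lambda_i$ be their Lagrange weights at zero, so that $\sum_i\lambda_iF(x_i)=F(0)$ when $\deg F\le M$. The weights have signs $(-1)^i$. Taking $F=1$ and $F(x)=T_M((1-x)/\eta)$ gives

$$\sum_i\lambda_i=1,\qquad\sum_i|\lambda_i|=T:=T_M(1/\eta).$$

Pad the list to length $K$ with entries of value one and weight zero. Its values sum to $K$. Assign the entries to the cells uniformly at random. Let $Kp_j$ and $Tv_j$ be the value and weight assigned to cell $j$. Draw independent fair signs $\zeta_j$ and put $\mu_j=1/2+\zeta_j/4$.

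Let $Q$ have cell masses $|v_j|$ and event rates $\mu_j$. Then $\Delta(P,Q)=0$. Form $\nu$ by subtracting $\zeta_jv_j/4$ from the $Q$-mass of both states in each cell $j$. This measure is nonnegative, its total mass lies in $[1/2,3/2]$, and

$$\int r_P\,d\nu=-\sum_j\frac{\zeta_jv_j}4(1-2\mu_j)=\frac18\sum_jv_j=\frac1{8T}.$$

Thus $\Delta(P,\nu/|\nu|)\ge1/(12T)$ for every realization.

We claim that $\mathbb E[\zeta_jv_jP^{\otimes M}]=0$. Fix a forecast tuple and average over the signs first. The result is zero if the tuple misses cell $j$. Otherwise it is a constant times $v_j$ times a degree-$M$ monomial in the masses that is divisible by $p_j$. By Lemma 10, its mean is proportional to $\sum_i\lambda_iF(x_i)=F(0)=0$.

Hence $\mathbb E[P^{\otimes M}\otimes\nu]=\mathbb E[P^{\otimes M}\otimes Q]$. Weighting the pairs $(P,\nu/|\nu|)$ by $|\nu|$ gives a hidden distribution, and Lemma 8 proves the bound.

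**The limit as $K\to\infty$.** Resolution is nonincreasing in $M$, so it suffices to treat $M=2m+1$. Take the nodes $x_i=1-\eta\cos(i\pi/(2m))$ for $0\le i\le2m$, and $x_{2m+1}=R>1+\eta$. Their Lagrange weights at zero again alternate in sign. For $\deg F\le M$,

$$\sum_{i\text{ even}}\lambda_iF(x_i)=F(0)+\sum_{i\text{ odd}}|\lambda_i|F(x_i).\tag{A.4}$$

Let $W=\sum_{i\text{ even}}\lambda_i\ge1$. As $R\to\infty$, the first $2m+1$ weights converge to the weights computed without $R$. The polynomial $T_m((1-x)/\eta)^2$ is one at the even nodes and zero at the remaining odd nodes. Therefore $W\to T_m(1/\eta)^2$.

Fix $R$. We construct two lists of length $K$ with equal first $M$ power sums. The first begins with the even nodes and an entry one. The second begins with zero and the odd nodes. Each now has $m+2$ entries.

Choose $M$ distinct values in $(1-\eta,1+\eta)$ with mean one, and append $N$ copies of each to both lists. The map from these $M$ values to their first $M$ power sums has a nonsingular Jacobian, by the Vandermonde formula. For large $N$, the inverse function theorem gives an $O(1/N)$ change of these values in the second list that makes all $M$ power sums agree. The changed values stay positive.

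For any $K\ge m+2+MN$, pad both lists with ones. Both sum to $K$, and all entries of the first lie in $[1-\eta,1+\eta]$.

For each list, assign the entries uniformly at random as the values $Kp_j$, and set all predictive event rates to zero. The outcome falls in the cell holding node $x_i$ with probability $|\lambda_i|/W$, using the even nodes for the first list and the odd nodes for the second. For the second list, it falls in the empty cell with the remaining probability $1/W$. Independently of its cell, the outcome is an event with probability $1/W$.

Fix a forecast tuple and an outcome state. By Lemma 10, their probabilities under the two constructions are the same multiple of the two sides of (A.4), with the same $F$. The observation laws therefore coincide.

Every pair in the first construction has $P\in\mathcal P_\eta$ and $\Delta=1/W$. In the second, replace $P$ by its mixture with a point mass of weight $\theta>0$ at the event state of the empty cell. The Gram matrix becomes nonsingular and that cell has event rate one. Thus $\Delta=1/W-1/W=0$.

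Letting $\theta\downarrow0$ shows that the first construction is hidden. By Lemma 8, $\liminf_{K\to\infty}\varepsilon_M(\eta)\ge1/W$. Letting $R\to\infty$ completes the proof. □
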